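# An Elementary Proof of Local Superlinear Convergence for a Semismooth Newton Method with Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Rasch showed that a semismooth Newton method for the Moreau–Yosida regularization of a gradient constrained problem converges locally superlinearly in $W_0^{1,q}(\Omega)$, $q\ge 6$. Their theorem concerns a fixed regularization parameter, and it assumes that the regularized solution lies in this space and that a lifting operator is available. A short, self-contained proof is given under the same hypotheses. One algebraic inequality in $\mathbb R^n$ replaces the differentiability theory of superposition operators. The proof covers $q\ge4$ directly and every $q>2$ after a small modification.

## Introduction

A standard model of elasto-plastic deformation is the problem

$$
\text{minimize }\ \frac12\int_\Omega|\nabla y|^2\,dx-\int_\Omega fy\,dx\quad\text{over } y\in H_0^1(\Omega)\quad\text{s.t. }|\nabla y|\le\psi\ \text{ a.e. in }\Omega. \tag{P}
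$$

Here $\Omega\subset\mathbb R^n$ is a bounded open set with Lipschitz boundary, $|\cdot|$ is the Euclidean norm, and $f\in L^2(\Omega)$ is the load. The plasticity threshold $\psi\in L^q(\Omega)$, $q>2$, satisfies $\psi\ge\underline\psi$ a.e. for a constant $\underline\psi>0$. These assumptions hold throughout. Moreau–Yosida regularization with parameter $\gamma>0$ leads to

$$
\text{minimize }\ \frac12\int_\Omega|\nabla y|^2\,dx-\int_\Omega fy\,dx+\frac\gamma2\int_\Omega\big((|\nabla y|-\psi)^+\big)^2dx\quad\text{over } y\in H_0^1(\Omega). \tag{P$_\gamma$}
$$

Hintermüller and Rasch [7] compute the solution $y_\gamma$ by a semismooth Newton method. Their main convergence result [7, Theorem 3.9] asserts local superlinear convergence in $W_0^{1,q}(\Omega)$ for fixed $\gamma$ and $q\ge6$. It requires that $y_\gamma$ belong to this space and that each Newton step be followed by a lifting from $H_0^1(\Omega)$ to $W_0^{1,q}(\Omega)$. Such smoothing steps appear earlier in [5, 6, 11]. The essential ingredient, Newton differentiability of the penalty gradient, is quoted in [7] from the literature. For results of that kind see [4, 6, 8, 9], and for a recent discussion of the underlying norm gap see [1].

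The shortest earlier route to this ingredient that we know is the approach of Schiela [10]; see also [2, Theorem 14.11] and, for elasto-plasticity, the related work of Gruber and Valdman [4]. It applies for every $q>2$ and has four steps:

1. Establish Newton differentiability in $\mathbb R^n$, for instance by the calculus of piecewise smooth maps.
2. Bound the quotient of remainder and increment uniformly.
3. Show that this quotient tends to zero in a Lebesgue norm, using a.e. convergent subsequences and dominated convergence.
4. Separate the quotient from the increment by Hölder's inequality.

For $q\ge4$ we replace all four steps by one inequality. For $0<\eta\le\underline\psi$, the linearization error at $y$ is bounded pointwise by

$$
\eta\,\mathbf 1_{E_\eta}+\frac4\eta\,|\nabla y-\nabla y_\gamma|^2,\qquad E_\eta:=\big\{x\in\Omega:\ 0<\big||\nabla y_\gamma(x)|-\psi(x)\big|<\eta\big\}.
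$$

The first term does not depend on $y$, and the second is quadratic in the error. It therefore suffices to take $L^2$-norms and choose $\eta$ proportional to the norm of the error. The only limit fact needed from measure theory is that $\operatorname{meas}(E_\eta)\to0$ as $\eta\downarrow0$.

The idea of isolating the points where the solution is close to, but not on, the kink is taken from Ulbrich [11] and from Hintermüller, Ito and Kunisch [5, Proposition 4.1]. The energy estimate and the use of the lifting follow [7]. Our contribution is the additive bound above, its algebraic derivation, and the resulting shorter proof.

**Notation.** We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_s$ for the $L^s$-norm, $\mathbf 1$ for a characteristic function, and $t^+=\max(0,t)$. The spaces $H_0^1(\Omega)$ and $W_0^{1,q}(\Omega)$ carry the norms $\|\nabla\cdot\|_2$ and $\|\nabla\cdot\|_q$. Equivalent norms would change only constants.

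Section 1 states the algorithm and contains the entire proof. Section 2 records two further consequences of the pointwise bound, and Section 3 concludes.

## 1. The Semismooth Newton Method

### 1.1. The Newton Map and the Algorithm

Let $\psi>0$ and $p\in\mathbb R^n$. Set $\chi(p)=1$ if $|p|>\psi$ and $\chi(p)=0$ if $|p|<\psi$. For $|p|=\psi$, let $\chi(p)$ be any fixed number in $[0,1]$; this includes the customary choices for the Newton derivative of $(\cdot)^+$.

For $p\ne0$ put $a=p/|p|$, and let $\Pi=\mathrm{id}-aa^T$ be the orthogonal projection onto $a^\perp$. The maps used in [7] are

$$
\Phi(p)=(|p|-\psi)^+a,\qquad L(p)=\chi(p)\,aa^T+\frac{(|p|-\psi)^+}{|p|}\,\Pi, \tag{1.1}
$$

with $\Phi(0)=0$ and $L(0)=0$. Since $(|p|-\psi)^+=\chi(p)(|p|-\psi)$, we may also write

$$
\Phi(p)=\chi(p)\,(p-\psi a),\qquad L(p)=\chi(p)\Big(\mathrm{id}-\frac{\psi}{|p|}\Pi\Big). \tag{1.2}
$$

An expression multiplied by $\chi(p)=0$ is always read as zero. On vector fields, $\Phi$ and $L$ act pointwise with $\psi=\psi(x)$. The results are measurable, because both maps are Borel functions of $(p,\psi)$.

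The optimality condition for (P$_\gamma$) is

$$
F_\gamma(y):=-\Delta y-f-\gamma\operatorname{div}\Phi(\nabla y)=0\quad\text{in }H^{-1}(\Omega).
$$

As in [7], a *lifting operator* for a zero $y_\gamma\in W_0^{1,q}(\Omega)$ of $F_\gamma$ is a map $D:H_0^1(\Omega)\to W_0^{1,q}(\Omega)$ such that, for some $K>0$,

$$
\|D(v)-y_\gamma\|_{W_0^{1,q}(\Omega)}\le K\,\|v-y_\gamma\|_{H_0^1(\Omega)}\quad\text{for all }v\in H_0^1(\Omega). \tag{1.3}
$$

The following scheme is the weak form of [7, Algorithm 3.8] for fixed $\gamma$.

**Algorithm 1.1 (Newton Iteration with Lifting)**

i) *Initialization.* Take $y_0\in W_0^{1,q}(\Omega)$ and $k:=0$.

ii) *Newton Step.* Find $\tilde y_{k+1}\in H_0^1(\Omega)$ such that, for all $v\in H_0^1(\Omega)$,

$$
\big(\nabla\tilde y_{k+1}+\gamma\Phi(\nabla y_k)+\gamma L(\nabla y_k)(\nabla\tilde y_{k+1}-\nabla y_k),\,\nabla v\big)=(f,v). \tag{1.4}
$$

iii) *Lifting Step.* Put $y_{k+1}:=D(\tilde y_{k+1})$, increase $k$ by one, and go to ii).

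### 1.2. Solvability of the Newton Step

By (1.1), the matrix $L(p)$ is symmetric with eigenvalues in $[0,1]$, and $|\Phi(p)|\le|p|$. Hence the bilinear form $((\mathrm{id}+\gamma L(\nabla y_k))\nabla u,\nabla v)$ is bounded and coercive on $H_0^1(\Omega)$, and the remaining terms in (1.4) define a bounded linear functional. By the Lax–Milgram lemma, (1.4) has exactly one solution.

In [7] the Newton step is posed in $W_0^{1,\tilde q}(\Omega)\subset H_0^1(\Omega)$ for some $\tilde q>2$. By uniqueness, its solution is the one just constructed, so the two algorithms generate the same iterates. The additional integrability plays no role below.

### 1.3. A Pointwise Bound for the Linearization Error

**Lemma 1.2** *Let $0<\eta\le\psi$ be real numbers, let $p,z\in\mathbb R^n$, and put $d:=\big||z|-\psi\big|$. Then $R(p,z):=\Phi(z)-\Phi(p)-L(p)(z-p)$ satisfies*

$$
|R(p,z)|\le\eta\,\mathbf 1_{\{0<d<\eta\}}+\frac4\eta\,|p-z|^2. \tag{1.5}
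$$

*Proof.* Write $p=ra$ and $z=sb$ with $r,s\ge0$ and unit vectors $a,b$. Put $h:=|p-z|$, so that $|r-s|\le h$. From (1.2) and $\Pi p=0$ we obtain

$$
\begin{aligned}
R(p,z)&=\chi(z)(z-\psi b)-\chi(p)\Big(z-\psi a-\frac\psi r\Pi z\Big)\\
&=\big(\chi(z)-\chi(p)\big)(s-\psi)\,b+\chi(p)\,\psi\,T,\qquad T:=a-b+\frac sr\,\Pi b .
\end{aligned}
$$

The first summand has norm at most $d$. If it is nonzero, then $s\neq\psi$ and $\psi$ lies in the closed interval between $r$ and $s$, so $0<d\le h$. In that case either $d<\eta$, or $d\le h^2/d\le h^2/\eta$. Thus the first summand is bounded by $\eta\mathbf 1_{\{0<d<\eta\}}+h^2/\eta$.

The second summand occurs only if $r\ge\psi$. Since $\Pi b=b-a+\frac12|a-b|^2a$, we have

$$
r^2T=(r-s)\,r(a-b)+\tfrac12\,rs\,|a-b|^2a .
$$

The familiar relations

$$
r|a-b|=|p-z-(r-s)b|\le2h,\qquad rs\,|a-b|^2=h^2-(r-s)^2\le h^2
$$

give $r^2|T|\le3h^2$. Hence $\psi|T|\le3h^2/\psi\le3h^2/\eta$. Adding the two bounds proves (1.5). $\square$

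### 1.4. Convergence Analysis

For $q\ge6$ the next statement is [7, Theorem 3.9].

**Theorem 1.3** *Fix $\gamma>0$ and $q\ge4$. Assume that $y_\gamma\in W_0^{1,q}(\Omega)$ solves $F_\gamma(y_\gamma)=0$ and that $D$ satisfies (1.3). If $y_0$ is sufficiently close to $y_\gamma$ in $W_0^{1,q}(\Omega)$, then the iterates of Algorithm 1.1 converge superlinearly to $y_\gamma$ in this space. That is, $e_k:=\|y_k-y_\gamma\|_{W_0^{1,q}(\Omega)}$ satisfies $e_k\to0$ and $e_{k+1}=o(e_k)$.*

*Proof.* Put $w:=\tilde y_{k+1}-y_\gamma$ and $R_k:=R(\nabla y_k,\nabla y_\gamma)$. Subtracting the weak form of $F_\gamma(y_\gamma)=0$ from (1.4) gives

$$
\big((\mathrm{id}+\gamma L(\nabla y_k))\nabla w,\nabla v\big)=\gamma\,(R_k,\nabla v)\quad\text{for all }v\in H_0^1(\Omega).
$$

Take $v=w$. Since $L$ is positive semidefinite, $\|\nabla w\|_2\le\gamma\|R_k\|_2$.

Let $\mu(\eta):=\operatorname{meas}(E_\eta)^{1/2}$, where $E_\eta=\{0<||\nabla y_\gamma|-\psi|<\eta\}$. By (1.3), Lemma 1.2 and the embedding $L^q(\Omega)\hookrightarrow L^4(\Omega)$,

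$$
e_{k+1}\le K\gamma\,\|R_k\|_2\le C\Big(\eta\,\mu(\eta)+\frac{e_k^2}{\eta}\Big)\quad\text{for all }0<\eta\le\underline\psi, \tag{1.6}
$$

where $C>0$ depends only on $K$, $\gamma$, $q$ and $\operatorname{meas}(\Omega)$.

As $\eta\downarrow0$, the sets $E_\eta\subset\Omega$ decrease to the empty set. So for each $\varepsilon>0$ there is $\delta_\varepsilon\in(0,\underline\psi]$ with $\mu\le\varepsilon^2$ on $(0,\delta_\varepsilon]$. Choosing $\eta=e_k/\varepsilon$ in (1.6) yields

$$
e_{k+1}\le2C\varepsilon\,e_k\quad\text{whenever }e_k\le\varepsilon\delta_\varepsilon. \tag{1.7}
$$

This also holds for $e_k=0$, because then $R_k=0$.

Let $\varepsilon_0:=1/(4C)$ and suppose $e_0\le\varepsilon_0\delta_{\varepsilon_0}$. By (1.7) and induction, $e_k\le2^{-k}e_0\to0$. Consequently, for every $\varepsilon>0$, the estimate (1.7) applies for all large $k$. This is the assertion. $\square$

## 2. Further Consequences

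The results of this section are not needed for Theorem 1.3. Statements of both types are known from the general theory [10, 11]. We include them because they follow quickly from Lemma 1.2.

### 2.1. Exponents Below Four

**Proposition 2.1** *Theorem 1.3 remains valid for $2<q<4$, with its other hypotheses unchanged.*

*Proof.* The map $\mathrm{id}-\Phi$ is the projection onto the closed ball of radius $\psi$ about the origin, hence nonexpansive. Also, $L(p)$ has operator norm at most one. Thus $|R(p,z)|\le3h$, where $h=|p-z|$. Using this bound for $h>\eta$ and (1.5) for $h\le\eta$, we get

$$
|R(p,z)|\le\eta\,\mathbf 1_{\{0<d<\eta\}}+4\eta\,(h/\eta)^{q/2}.
$$

Therefore (1.6) holds with $\eta\,(e_k/\eta)^{q/2}$ in place of $e_k^2/\eta$. The choice $\eta=e_k/\varepsilon$ gives (1.7) with the factor $C(\varepsilon+\varepsilon^{q/2-1})$ in place of $2C\varepsilon$. This factor tends to zero with $\varepsilon$. Choose $\varepsilon_0$ so that it is at most $1/2$, and conclude as before. $\square$

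### 2.2. Order of Convergence

**Proposition 2.2** *In the setting of Theorem 1.3, with $y_0$ sufficiently close to $y_\gamma$, assume in addition that $\operatorname{meas}(E_\eta)=O(\eta^\alpha)$ as $\eta\downarrow0$ for some $\alpha>0$. Then*

$$
e_{k+1}=O\big(e_k^{\,1+\alpha/(4+\alpha)}\big).
$$

*Proof.* If $e_k=0$, then $e_{k+1}=0$. Otherwise take $\eta=e_k^{4/(4+\alpha)}$ in (1.6), which is admissible for large $k$. Both $\eta^{1+\alpha/2}$ and $e_k^2/\eta$ then equal $e_k^{1+\alpha/(4+\alpha)}$. $\square$

## 3. Conclusions

The convergence theorem of [7] follows from the Lax–Milgram lemma, an energy estimate and inequality (1.5). The linearization error has two parts. The part caused by the curvature of the constraint is quadratic. The part caused by a wrong active set is bounded by the distance of the exact gradient from the kink, a quantity that does not depend on the iterate. Keeping that bound is what makes the continuity theory of superposition operators unnecessary here.

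As in [7], the lifting operator is a hypothesis. We do not construct a computable one, and we make no claim about the iteration without lifting or about uniformity as $\gamma\to\infty$.
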